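# The Size of Strong Formulations for Hub Location in a Star–Star Network

Claude

*Autonomous unpublished manuscript*

We consider the uncapacitated hub location problem in a star–star network with $n$ nodes. Labbé and Yaman gave two formulations with the same linear programming bound, one with $O(n^3)$ constraints and one with exponentially many. We ask how few inequalities can deliver this bound for all location and assignment costs. If the constraints may not depend on the traffic, then $\Omega(n^3/\log n)$ inequalities are needed, even when all backbone links have the same cost. Our main result allows the constraints to depend on the traffic and on the link costs. If these costs are positive and the communicating pairs form a bipartite graph with edge set $E$ and no 4-cycle, then $\Omega(n|E|/\log n)$ inequalities are needed. This is tight up to the logarithm and can be as large as $\Omega(n^{5/2}/\log n)$. The proof also raises the lower bound on the worst-case extension complexity of stable set polytopes of bipartite graphs from $\Omega(n\log n)$ to $\Omega(n^{3/2}/\log n)$.

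**Keywords:** hub location; star–star network; ordering inequalities; extended formulations; stable set polytope

## 1. INTRODUCTION

We study the following network design problem. There is a set $I$ of $n\ge 3$ terminals and a central node. Some terminals become hubs and are linked to the central node, and every other terminal is linked to one hub. Opening a hub at $j$ costs $C_{jj}$, and assigning $i$ to $j$ costs $C_{ij}$. Terminals $i$ and $m$ exchange $T_{im}=T_{mi}\ge0$ units of traffic. If they use different hubs, this traffic crosses the links between both hubs and the central node, and one unit on the link of hub $j$ costs $B_j\ge0$. Minimizing the total cost is the *Uncapacitated Hub Location Problem in a Star–Star Network* (UHLP-S). The pairs with $T_{im}>0$ are the edges of the *traffic graph*.

Labbé and Yaman [12] give two formulations of UHLP-S. The first has a variable for each hub and each pair of terminals, and $O(n^3)$ constraints. The second has $O(n^2)$ variables and exponentially many constraints, among which the *ordering inequalities* define facets. The two linear programming (LP) relaxations have the same value, and this value is optimal in almost all the solved test instances. However, the first relaxation is often too large to be solved within the time limit.

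This suggests a question. Is there a third formulation which is as strong as these two and has only about $n^2$ constraints? The routing cost of a hub is a function of just $n$ variables, so dimension is no obstacle. Moreover, the second formulation puts the traffic into its constraints, and a third one could exploit the traffic matrix much further.

Some earlier results point to a positive answer. Helme and Magnanti [8] linearize a related satellite network model without increasing the order of the number of variables. As noted in [12], their approach applies when all $B_j$ are equal. Goemans [7] describes the permutahedron with $O(n\log n)$ inequalities, which answers the question for uniform traffic. The sparsifiers of Batson et al. [3] answer it for all traffic matrices if a fixed relative error is accepted. We state these two consequences in Section 2.

For fixed hubs, the relaxation is a metric labeling relaxation. Kleinberg and Tardos [9] and Kuroki and Matsui [11] bound its integrality gap for equal and for arbitrary link costs, respectively. These works concern its quality rather than its size.

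Few lower bounds on the size are available. The routing cost of one hub is the support function of a weighted graphical zonotope. For bipartite traffic, it is also closely related to the stable set polytope of the traffic graph. For both families of polytopes, the best lower bound that we know of is $\Omega(n\log n)$. It is due to Goemans [7] for the permutahedron, and to Aprile et al. [2] for the stable set polytope of the incidence graph of a projective plane. The latter authors also prove an $O(n^2/\log n)$ upper bound for all bipartite graphs.

In this paper, we answer the question in the negative. Formulations that are independent of the traffic need $\Omega(n^3/\log n)$ inequalities, even for equal link costs. Formulations designed for given traffic and given positive link costs need $\Omega(n|E|/\log n)$ inequalities whenever the traffic graph has an induced bipartite subgraph with edge set $E$ and no 4-cycle. When this subgraph is the whole traffic graph, the first formulation of [12], restricted to communicating pairs, is therefore optimal up to a logarithmic factor. The same argument determines the extension complexity of the example of Aprile et al. up to a logarithmic factor. We do not determine the worst case over all given traffic matrices, which lies between $\Omega(n^{5/2}/\log n)$ and $O(n^3)$.

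Our proofs start from the factorization theorem of Yannakakis [16]. We fix a factorization and then choose a test at random, so that terms with widely spread support are unlikely to be usable. Pelleriti and Pokutta [14] proceed in this order in their near-cubic lower bound for the spanning tree polytope, and we borrow the idea from them. Graphs without 4-cycles are classical hard instances for monotone circuits (Nechiporuk [13]) and for monotone span programs (Beimel et al. [4]). Our main step is to assign the usable terms to vertices of the traffic graph and then count dimensions on each side of the bipartition.

Section 2 defines the formulations under study. Section 3 treats those that are independent of the traffic, and Section 4 those designed for a given traffic matrix. Section 5 deals with small errors and strictly positive traffic. The main technical proof is in Appendix A. Appendix B contains the factorization theorem and the consequences for other polytopes.

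## 2. FORMULATIONS

Let $x_{ij}$ equal 1 if $i$ is assigned to $j$ and 0 otherwise, where $x_{jj}=1$ means that $j$ is a hub. Let $Q$ be the polytope defined by

$$\sum_{j\in I}x_{ij}=1\quad\forall i\in I,\qquad 0\le x_{ij}\le x_{jj}\quad\forall i,j\in I,\tag{1}$$

and let $X$ be its set of integer points. Define

$$\varphi(x)=\sum_{j\in I}B_j\sum_{\{i,m\}}T_{im}\,|x_{ij}-x_{mj}|.$$

UHLP-S asks for the minimum of $Cx+\varphi(x)$ over $X$, where $Cx=\sum_{i,j}C_{ij}x_{ij}$.

Formulation *UHLP-S1* of [12] replaces each absolute value by a variable $u^j_{im}$ with

$$u^j_{im}\ge x_{ij}-x_{mj},\qquad u^j_{im}\ge x_{mj}-x_{ij}.\tag{2}$$

Formulation *UHLP-S2* has one variable $w_j$ for the traffic on the link of hub $j$. Its ordering inequalities can be written as

$$w_j\ge\sum_{i\prec m}T_{im}(x_{ij}-x_{mj}),\tag{3}$$

where $\prec$ is a linear order on $I$ that begins with $j$. Both relaxations have the value

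$$LP(C)=\min\{Cx+\varphi(x):x\in Q\}.$$

The *size* of a linear system is its number of inequalities. Variables and equations are not counted, and the coefficients may be arbitrary real numbers.

A *formulation for $(B,T)$* is a linear system in $x$, a variable $z$ for the routing cost, and any additional variables. Its projection $R$ on $(x,z)$ must contain $(x,\varphi(x))$ for every $x\in X$, and every point of $R$ must satisfy (1). The latter condition can always be met by adding $O(n^2)$ inequalities. The formulation is *strong* if $z\ge\varphi(x)$ holds on $R$.

**Proposition 1.** *A formulation for $(B,T)$ is strong if and only if $Cx+z\ge LP(C)$ holds on $R$ for every $C\ge0$.*

**Proof.** A strong formulation clearly has this property. Conversely, let $(\bar x,\bar z)\in R$ and let $g$ be a subgradient of $\varphi$ at $\bar x$. Obtain $C\ge0$ by adding the same constant to all entries of $-g$. By (1), $Cx+gx$ is constant on $Q$. So $\bar x$ minimizes $Cx+\varphi(x)$ over $Q$. The inequality $C\bar x+\bar z\ge LP(C)$ then gives $\bar z\ge\varphi(\bar x)$. ∎

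Thus the definition covers every formulation whose bound is at least that of [12] for all location and assignment costs. For $0<\varepsilon<1$, we call a formulation *$\varepsilon$-strong* if $z\ge(1-\varepsilon)\varphi(x)$ holds on $R$.

The following upper bounds are consequences of known results.

**Proposition 2.** *Let $E$ be the edge set of the traffic graph.*

1. *There is a strong formulation of size $O(n|E|+n^2)$.*
2. *If all pairs have the same traffic, there is a strong formulation of size $O(n^2\log n)$.*
3. *There is an $\varepsilon$-strong formulation of size $O(n^2/\varepsilon^2)$.*

**Proof.** For the first statement, impose (2) for the pairs in $E$ only.

For the second, $\sum_{\{i,m\}}|y_i-y_m|$ is the maximum of $vy$ over a scaled and translated permutahedron. This polytope is the projection of a system of size $O(n\log n)$ [7]. By LP duality, so is the epigraph of the maximum. We use one such system per hub.

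For the third, by [3] there is a traffic matrix $T'$ with $O(n/\varepsilon^2)$ positive entries in which every cut has between $1-\varepsilon$ and 1 times its weight in $T$. The sum $\sum T_{im}|y_i-y_m|$ is the integral over $t$ of the weight of the cut defined by $\{i:y_i>t\}$. So it suffices to take the first formulation for $T'$, with $z$ bounded below by its routing cost. ∎

For the lower bounds we use Proposition 3 of Appendix B. If a system has size $r$, then any matrix of slacks of valid inequalities at points of its projection is a sum of at most $r+1$ nonnegative matrices of rank one. We call these matrices *terms*.

As a first application, take the inequalities $x_{ij}\ge0$ for $i\ne j$, and the solutions in which exactly one node is not a hub. The slacks form an identity matrix. Hence every formulation of size $r$ satisfies

$$r+1\ge n(n-1).\tag{4}$$

All logarithms below are to base 2, and all implied constants are absolute.

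## 3. FORMULATIONS INDEPENDENT OF THE TRAFFIC

The constraints of *UHLP-S1* do not depend on the data. In this section we keep this feature and assume that $B_j=1$ for all $j$. The objective is then linear in the $O(n^2)$ quantities $x_{ij}$ and

$$d_{im}(x)=\sum_{j\in I}|x_{ij}-x_{mj}|.$$

A *traffic-independent formulation* is a linear system in $x$, variables $d_{im}$, and any additional variables. Its projection on $(x,d)$ must satisfy (1) and contain $(x,d(x))$ for all $x\in X$. It is *strong* if it implies $d\ge d(x)$. By Proposition 1, applied to traffic matrices with one communicating pair, this is equivalent to giving a bound of at least $LP(C)$ for all $C$ and $T$.

**Theorem 1.** *Every strong traffic-independent formulation has size $\Omega(n^3/\log n)$.*

**Proof.** Let $r$ be the size and assume $n\ge4$. Choose a set $J$ of $\lfloor n/4\rfloor$ nodes, and give each $j\in J$ its own partner $j'\notin J$. Let $I'$ be the set of remaining nodes, so that $|I'|\ge n/2$.

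For $j\in J$ and $y\in\{0,1\}^{I'}$, define a solution $(j,y)$ as follows. All nodes of $J$ and their partners are hubs. A node $i\in I'$ is assigned to $j$ if $y_i=1$ and to $j'$ otherwise. The solutions with the same $j$ form *block $j$*.

For distinct $i,m\in I'$ and $\sigma\in\{-1,1\}^J$, a strong formulation implies

$$d_{im}\ge\sum_{j\in J}\sigma_j\,(x_{ij}-x_{mj}-x_{ij'}+x_{mj'}).\tag{5}$$

The slack of (5) at $(j,y)$ is

$$4y_m(1-y_i)\ \text{ if }\sigma_j=1,\qquad 4y_i(1-y_m)\ \text{ if }\sigma_j=-1.\tag{6}$$

By Proposition 3, there are $r+1$ nonnegative vectors, indexed by the solutions, such that the slack vector of each inequality (5) is a nonnegative combination of them. Call such a vector *wide* if it is nonzero on more than $\log(r+1)$ blocks, and *narrow* otherwise.

Fix $i$ and $m$. The two functions in (6) have disjoint supports. So a vector that is nonzero on $b$ blocks can have a positive coefficient for at most a fraction $2^{-b}$ of the sign vectors $\sigma$. For a wide vector, this fraction is less than $1/(r+1)$. We can therefore choose, for each pair $\{i,m\}$, a sign vector for which only narrow vectors are used.

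Now restrict the chosen slack vectors to block $j$. They are $\binom{|I'|}{2}$ multilinear polynomials in $y$, each with its own quadratic monomial, so they are linearly independent. Hence at least $\binom{|I'|}{2}$ narrow vectors are nonzero on block $j$. Summing over the blocks, we obtain

$$(r+1)\log(r+1)\ge|J|\binom{|I'|}{2}=\Omega(n^3).$$

The result follows. ∎

## 4. FORMULATIONS FOR A GIVEN TRAFFIC MATRIX

In the proof of Theorem 1, each block has rank of order $n^2$ because each pair has its own variable. Once $T$ is fixed, the slack matrix of inequalities (3) for one hub has rank at most $n+1$. So a different argument is needed.

Let $G=(P,L,E)$ be a bipartite graph with no 4-cycle. We call the vertices of $P$ *points* and those of $L$ *lines*, and we say that $p$ lies on $l$ if $pl\in E$. Two lines have at most one common point, and two points lie on at most one common line.

We write $N(\cdot)$ for the neighborhood of a vertex or a set of vertices. For $A\subseteq P$, define $s^A\in\{0,1\}^E$ by

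$$s^A_{pl}=1\quad\text{if and only if}\quad l\in N(A)\text{ and }p\notin A.$$

These vectors span a space of dimension at most $|P|+|L|$. The next theorem shows that almost $|E|$ generators are needed if the generators used for $s^A$ must vanish wherever $s^A$ does. Its proof is in Appendix A.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $G=(P,L,E)$ be a bipartite graph with no 4-cycle and at most $n$ vertices, where $n\ge3$. Let $f^1,\dots,f^r\in\mathbb R^E$. Suppose that for every line $h$ and every $A\subseteq N(h)$ there is $\beta\in\mathbb R^r$ such that*

*(i) $\operatorname{supp}f^k\subseteq\operatorname{supp}s^A$ whenever $\beta_k\ne0$, and*

*(ii) $\bigl\|\sum_k\beta_kf^k-s^A\bigr\|_2\le1$.*

*Then $|E|\le c\,(r\log n+n)$.*

We now find one copy of this structure at each hub.

**Theorem 3.** *Let $B_j>0$ for all $j\in I$. Suppose that the traffic graph has an induced subgraph $G=(P,L,E)$ that is bipartite and has no 4-cycle. Then every strong formulation for $(B,T)$ has size $\Omega(n|E|/\log n)$.*

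**Proof.** Let $r$ be the size. For $j\in I$, let $G_j$ be obtained from $G$ by deleting $j$ if it is present, and let $E_j$ be its edge set. Choose a linear order $\prec_j$ on $I$ that lists first $j$, then the lines of $G_j$, then the points of $G_j$, and then all other nodes. Define

$$\psi(x)=\sum_{j\in I}B_j\sum_{i\prec_jm}T_{im}(x_{ij}-x_{mj}).$$

For $j\in I$ and $pl\in E_j$, consider the inequality

$$z\ge\psi(x)-2B_jT_{pl}(x_{lj}-x_{pj}).\tag{7}$$

Its right-hand side is obtained from $\psi$ by reversing the sign of one summand, so it is at most $\varphi(x)$. Hence every strong formulation implies (7).

For $j\in I$ and a set $A$ of points of $G_j$, define a solution $(j,A)$ as follows. The nodes of

$$S=\{j\}\cup A\cup N_{G_j}(A)$$

are assigned to $j$, and every node outside $S$ is a hub that serves only itself.

We claim that $\psi=\varphi$ at this solution. For a node other than $j$, the set assigned to it is either empty or consists of the first node of its order. So this node contributes equally to $\psi$ and $\varphi$.

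For hub $j$, we must check that whenever $S$ separates a communicating pair, it contains the earlier node. This is clear if the pair contains $j$. Otherwise, if it contains a node outside $G_j$, that node is not in $S$ and comes after all nodes of $S$. As $G$ is induced, every remaining communicating pair is an edge $pl\in E_j$, and $p\in S$ implies $l\in S$. The claim follows.

Consequently, the slack of inequality (7) with index $(j,pl)$ at the solution $(j,A)$ is $2B_jT_{pl}\,s^A_{pl}$, where $s^A$ is taken in $G_j$. At a solution $(j',A)$ with $j'\ne j$, its slack is zero, since neither $p$ nor $l$ is assigned to $j$.

Divide each inequality by the positive number $2B_jT_{pl}$. The slack matrix becomes a block diagonal 0–1 matrix $D$, and the rows of block $j$ are the vectors $s^A$ of $G_j$.

By Proposition 3, $D$ is a sum of at most $r+1$ terms. The support of a term is a rectangle contained in the support of $D$, so it lies in one block. Let $r_j$ be the number of terms in block $j$. Their factors indexed by $E_j$ satisfy (i), and they satisfy (ii) with zero error. Theorem 2 gives

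$$|E_j|\le c\,(r_j\log n+n).$$

Each edge of $G$ belongs to $n-2$ of the sets $E_j$. Summing over $j$ and using (4), we obtain

$$(n-2)|E|\le c\bigl((r+1)\log n+n^2\bigr)\le c\,(r+1)(\log n+2).\tag{8}$$

This proves the theorem. ∎

**Corollary 1.** *Let $B_j>0$ for all $j$, and let the traffic graph be bipartite with no 4-cycle. Then the size of UHLP-S1, restricted to the communicating pairs, is within a factor $O(\log n)$ of the smallest size of a strong formulation. For some such traffic graphs, this smallest size is $\Omega(n^{5/2}/\log n)$.*

**Proof.** The first statement follows from Theorem 3, inequality (4), and Proposition 2.

For the second, let $n\ge14$ and take the largest prime $q$ with $2(q^2+q+1)\le n$. Bertrand's postulate gives $q=\Omega(\sqrt n)$. The incidence graph of the projective plane of order $q$ has $2(q^2+q+1)$ vertices, no 4-cycle, and $(q+1)(q^2+q+1)=\Omega(n^{3/2})$ edges. We add isolated vertices to reach $n$ nodes. ∎

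## 5. APPROXIMATE FORMULATIONS

The instances of Corollary 1 have many pairs with no traffic. We show next that neither exact zeros nor exact routing costs are essential.

**Theorem 4.** *Let $n\ge81$, let $\varepsilon=n^{-9}$, and let $B_j=1$ for all $j$. Let $G=(P,L,E)$ be a bipartite graph on a subset of $I$ with no 4-cycle. Suppose that $T_{im}=1$ on $E$ and $0\le T_{im}\le\varepsilon$ on all other pairs. Then every $\varepsilon$-strong formulation for $(B,T)$ has size $\Omega(n|E|/\log n)$.*

**Proof.** Let $r$ be the size. Since $G$ has no 4-cycle, $|E|\le n^{3/2}$ [10]. So we may assume that $r+1\le n^{5/2}$.

Define $\psi$, the solutions $(j,A)$, and the matrix $D$ as in the proof of Theorem 3. An $\varepsilon$-strong formulation implies

$$z\ge(1-\varepsilon)\bigl(\psi(x)-2(x_{lj}-x_{pj})\bigr)\qquad\forall j\in I,\ pl\in E_j.\tag{9}$$

At each of our solutions, the pairs in $E$ contribute equally to $\varphi$ and $\psi$. Any other pair contributes at most $4\varepsilon$ to $\varphi-\psi$. Thus $0\le\varphi-\psi\le2\varepsilon n^2$. As $0\le\varphi\le n^2$, we have

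$$0\le\varphi-(1-\varepsilon)\psi=\varepsilon\varphi+(1-\varepsilon)(\varphi-\psi)\le3\varepsilon n^2.$$

After division by $2(1-\varepsilon)$, the slack matrix of (9) therefore exceeds $D$ by an amount between 0 and $\eta=2n^{-7}$ in every entry.

By Proposition 3, its entry for solution $a$ and inequality $b$ is $\sum_k\beta_k(a)f^k(b)$, with at most $r+1$ nonnegative terms. Discard the zero terms and scale the others so that $\max_bf^k(b)=1$. Then $\beta_k(a)\le1+\eta\le2$.

Replace by zero every value $\beta_k(a)$ or $f^k(b)$ that is at most $\sqrt\eta$. Each remaining nonzero product exceeds $\eta$, so it occurs at an entry where $D$ equals 1. Hence each remaining term lies in one block, and condition (i) of Theorem 2 holds in every block.

Each product has changed by at most $2\sqrt\eta$. So the new sum differs from $D$ in each entry by at most

$$\eta+2\sqrt\eta\,n^{5/2}\le3/n.$$

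The squared error in a row of a block is at most $9|E|/n^2\le9/\sqrt n\le1$. This is condition (ii). Theorem 2 applies to every block, and (8) follows as before. ∎

**Corollary 2.** *For $n\ge81$, there is an instance with unit link costs and $T_{im}\in\{1,n^9\}$ for all pairs such that every $n^{-9}$-strong formulation, and in particular every strong formulation, has size $\Omega(n^{5/2}/\log n)$.*

**Proof.** Apply Theorem 4 to the graph of Corollary 1 with traffic $n^{-9}$ on the nonedges. Then multiply $T$ and $z$ by $n^9$. ∎

Ben-Tal and Nemirovski [5] approximate the Euclidean norm by linear systems whose size grows only logarithmically in $1/\varepsilon$. Corollary 2 excludes a similar result for the routing cost: the bound $O(n^2/\varepsilon^2)$ of Proposition 2 cannot be replaced by $n^2$ times a polynomial in $\log(n/\varepsilon)$. This does not follow directly from the lower bounds for cut sketches [1], which count bits, since a linear system may have dense rows and arbitrary coefficients.

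In conclusion, no family of formulations with nearly quadratic size attains the bound of [12] for all traffic matrices. It remains open whether the logarithmic factors can be removed, and whether some given traffic matrix requires a nearly cubic size.

## APPENDIX A: PROOF OF THEOREM 2

We may assume that no $f^k$ is zero. Put $\lambda=\lceil2\log n\rceil$, so that $\lambda\ge4$. We use the following observation twice.

**(∗)** *Let $Z$ be a set of points. A point that lies on more than $|Z|$ lines of $N(Z)$ belongs to $Z$.*

Indeed, a point outside $Z$ shares at most one line with each point of $Z$.

We begin by assigning indices to vertices. Let $L_k$ be the set of lines incident with an edge of $\operatorname{supp}f^k$. Call $k$ *simple* if some point lies on all but at most $\lambda$ lines of $L_k$. For each simple $k$, fix such a point $p_k$ and define the *owners* of $k$ as follows.

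- If $p_k$ lies on more than $\lambda$ lines of $L_k$, the owners are $p_k$ and the lines of $L_k\setminus N(p_k)$.
- Otherwise, the owners are the lines of $L_k$, of which there are at most $2\lambda$.

An index that is not simple has no owner. Let $K_v$ be the set of indices owned by vertex $v$. Then

$$\sum_{p\in P}|K_p|\le r,\qquad\sum_{l\in L}|K_l|\le2\lambda r.\tag{10}$$

For an index $k$ and a line $h$ with $L_k\subseteq N(N(h))$, let $P_{kh}$ be the set of points of $h$ that lie on a line of $L_k\setminus\{h\}$. If $P_{kh}$ is nonempty, then $L_k\subseteq N(P_{kh})$. We call such a pair $(k,h)$ *exceptional* if $k$ is not simple or if $|P_{kh}|>\lambda$.

The first lemma will show that exceptional pairs affect few points when $A$ is chosen at random.

**Lemma 1.** *With $c_0=1+\sum_{t\ge1}t^92^{-t}$, we have*

$$\sum_{(k,h)\ \mathrm{exceptional}}|P_{kh}|\,2^{-|P_{kh}|}\le c_0r.$$

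**Proof.** Fix $k$. For $t>\lambda$ we have $t2^{-t}\le2^{-t/2}\le1/n$. So the lines $h$ with $|P_{kh}|>\lambda$ contribute at most 1 in total. It remains to show that if $k$ is not simple and $1\le t\le\lambda$, then at most $t^8$ lines $h$ have $|P_{kh}|=t$.

Let $Z$ be the set of points that lie on more than $t$ lines of $L_k$, and let $Y=L_k\setminus N(Z)$. These sets depend only on $k$ and $t$.

Consider a line $h$ with $|P_{kh}|=t$. By (∗), $Z\subseteq P_{kh}$. Each line of $Y$ passes through a point of $P_{kh}\setminus Z$, so $|Y|\le t^2$.

Call a point of $P_{kh}$ *rich* if it lies on at least two lines of $L_k\setminus\{h\}$. There are at least two rich points. Otherwise some point of $P_{kh}$ would lie on all but at most $t-1$ lines of $L_k$, and $k$ would be simple.

Let $p$ be a rich point outside $Z$. A line through $p$ other than $h$ contains no other point of $h$, and hence no point of $Z$. So $p$ is the common point of two lines of $Y$.

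All rich points therefore belong to a set that is independent of $h$ and has at most $t+\binom{t^2}{2}\le t^4$ elements. Two rich points determine $h$, which leaves at most $t^8$ choices. ∎

Next we count dimensions at the points. For $f\in\mathbb R^E$ and a line $l$, let $f|_l\in\mathbb R^{N(l)}$ be the restriction of $f$ to the edges at $l$. We write $\mathbf 1$ for the all-ones vector and $e_p$ for the unit vector of point $p$. Define

$$V_l=\operatorname{span}\bigl(\{\mathbf 1\}\cup\{f^k|_l:k\in K_l\}\bigr).$$

For each edge $pl$, define a positive semidefinite quadratic form on $\mathbb R\times\mathbb R^{K_p}$ by

$$q_{pl}(\gamma,\beta)=\operatorname{dist}\Bigl(\gamma e_p+\sum_{k\in K_p}\beta_kf^k|_l,\ V_l\Bigr)^2,$$

where the distance is Euclidean. Call the edge $ph$ *regular* if

$$q_{ph}(\gamma,\beta)\le\sum_{l\in N(p)\setminus\{h\}}q_{pl}(\gamma,\beta)\qquad\text{for all }(\gamma,\beta).\tag{11}$$

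The next proof is the usual trace argument for leverage scores (see, e.g., [15]).

**Lemma 2.** *At most $2(|K_p|+1)$ edges at a point $p$ are not regular.*

**Proof.** Let $q=\sum_{l\in N(p)}q_{pl}$. The kernel of $q$ is contained in the kernel of each $q_{pl}$. Factor it out and choose coordinates in which $q$ is represented by the identity matrix.

The matrices of the forms $q_{pl}$ are positive semidefinite, and their traces sum to at most $|K_p|+1$. So at most $2(|K_p|+1)$ of these traces exceed $1/2$. For every other edge $ph$ we have $q_{ph}\le q/2$, which is (11). ∎

We now count dimensions at the lines. For a line $h$ and a set $A\subseteq N(h)$, call $p\in A$ *spoiled* if there is an exceptional pair $(k,h)$ with $p\in P_{kh}\subseteq A$.

**Lemma 3.** *Let $A\subseteq N(h)$, and let $A'$ be the set of points $p\in A$ such that $p$ is not spoiled and $ph$ is regular. Then $|A'|\le|K_h|+2$.*

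**Proof.** Take $\beta$ satisfying (i) and (ii), and let $\delta=\sum_k\beta_kf^k-s^A$.

Consider $p\in A'$ and a line $l\ne h$ through $p$. The only point of $A$ on $l$ is $p$, so

$$s^A|_l=\mathbf 1-e_p.\tag{12}$$

We claim that every $k$ with $\beta_k\ne0$ and $l\in L_k$ belongs to $K_p\cup K_l$. By (i), $L_k\subseteq N(A)$. Each line of $L_k\setminus\{h\}$ therefore has exactly one point in common with $h$, and this point is in $A$. Hence $p\in P_{kh}\subseteq A$. As $p$ is not spoiled, $k$ is simple and $|P_{kh}|\le\lambda$.

Suppose that $l$ does not own $k$. Then $p_k$ owns $k$, lies on $l$, and lies on more than $\lambda$ lines of $L_k$. By (∗), $p_k\in P_{kh}$. So $p_k$ is the common point of $l$ and $h$, that is, $p_k=p$. This proves the claim.

The claim and (12) give

$$e_p+\sum_{k\in K_p}\beta_kf^k|_l=\Bigl(\mathbf 1-\sum_{k\in K_l\setminus K_p}\beta_kf^k|_l\Bigr)+\delta|_l.$$

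The vector in parentheses belongs to $V_l$. Thus $q_{pl}(1,\beta)\le\|\delta|_l\|_2^2$, where $\beta$ is restricted to $K_p$.

Define

$$y^p=e_p+\sum_{k\in K_p}\beta_kf^k|_h.$$

The sets $N(p)\setminus\{h\}$ for $p\in A'$ are pairwise disjoint. Hence (11) and (ii) yield

$$\sum_{p\in A'}\operatorname{dist}(y^p,V_h)^2\le\sum_{p\in A'}\ \sum_{l\in N(p)\setminus\{h\}}\|\delta|_l\|_2^2\le1.\tag{13}$$

By (i), every $f^k$ with $\beta_k\ne0$ vanishes on all edges incident with $A$. So the restriction of $y^p$ to the coordinates in $A'$ is the unit vector $e_p$.

Let $V'\subseteq\mathbb R^{A'}$ be the restriction of $V_h$ to these coordinates. Restriction does not increase distances. Computing the trace of the orthogonal projection on $(V')^\perp$ and using (13), we get

$$|A'|-\dim V'=\sum_{p\in A'}\operatorname{dist}(e_p,V')^2\le1.$$

Since $\dim V'\le|K_h|+1$, the lemma follows. ∎

**Proof of Theorem 2.** Let $\rho_h$ be the number of regular edges at line $h$. Choose $A$ uniformly at random among the subsets of $N(h)$.

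The expected number of points $p\in A$ with $ph$ regular is $\rho_h/2$. An exceptional pair $(k,h)$ spoils $|P_{kh}|$ points with probability $2^{-|P_{kh}|}$, and no point otherwise. Taking expectations in Lemma 3 gives

$$\frac{\rho_h}{2}\le|K_h|+2+\sum_{k:\,(k,h)\ \mathrm{exceptional}}|P_{kh}|\,2^{-|P_{kh}|}.$$

By (10) and Lemma 1, there are at most $4\lambda r+4|L|+2c_0r$ regular edges in total. By (10) and Lemma 2, there are at most $2r+2|P|$ other edges. Therefore

$$|E|\le(4\lambda+2c_0+2)\,r+4n.$$

Since $\lambda=O(\log n)$, the theorem follows. ∎

## APPENDIX B: PROJECTION RESULTS

The following statement is one direction of the theorem of Yannakakis [16], in the version for arbitrary points and valid inequalities (see also [6]). We include its short proof.

**Proposition 3.** *Let $R$ be the projection of a feasible linear system of size $r$. Consider finitely many points of $R$, indexed by $a$, and finitely many inequalities valid for $R$, indexed by $b$. There are nonnegative numbers $\beta_k(a)$ and $f^k(b)$ such that the slack of $b$ at $a$ is*

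$$\sum_{k=0}^r\beta_k(a)f^k(b).$$

**Proof.** Lift each point $a$ to a solution of the system. Let $\beta_k(a)$ be the slack of the $k$th inequality of the system at this solution, and put $\beta_0(a)=1$.

By Farkas' lemma, on the solutions of the system the slack of $b$ equals a nonnegative constant $f^0(b)$ plus a combination of the $r$ slacks with nonnegative coefficients $f^k(b)$. Evaluating at the lifted points gives the result. ∎

The *extension complexity* of a polytope is the smallest size of a linear system that projects on it. It is at least the dimension of the polytope.

The *stable set polytope* of a graph is the convex hull of the incidence vectors of its stable sets. For positive edge weights $T$, the *weighted graphical zonotope* is the Minkowski sum, over the edges $im$, of the segments with endpoints $\pm T_{im}(e_i-e_m)$.

**Corollary 3.** *Let $G=(P,L,E)$ be a bipartite graph with $n\ge3$ vertices, no isolated vertex, and no 4-cycle. Its stable set polytope, and its weighted graphical zonotope for any positive weights, have extension complexity $\Omega(|E|/\log n)$ and $O(|E|)$. For incidence graphs of projective planes, these bounds are $\Omega(n^{3/2}/\log n)$ and $O(n^{3/2})$.*

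**Proof.** The stable set polytope is described by the nonnegativity and edge inequalities, and the zonotope is a projection of a cube of dimension $|E|$. This gives the upper bounds.

For $A\subseteq P$, the set $A\cup(L\setminus N(A))$ is stable. The slack of the edge inequality $y_p+y_l\le1$ at its incidence vector is $s^A_{pl}$.

For the zonotope, consider the points

$$v^0=\sum_{pl\in E}T_{pl}(e_l-e_p),\qquad v^{pl}=v^0-2T_{pl}(e_l-e_p).$$

Let $S=A\cup N(A)$. The inequality

$$\sum_{i\in S}v_i\le\sum_{i\in S,\ m\notin S}T_{im}$$

is valid for the zonotope and is tight at $v^0$. Its slack at $v^{pl}$ is $2T_{pl}s^A_{pl}$.

In both cases, let $r$ be the extension complexity. Proposition 3 and Theorem 2 give $|E|\le c\,((r+1)\log n+n)$. Both polytopes have dimension at least $n/2$, so $n\le2r$, and the lower bound follows. ∎
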